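\documentclass{llncs}
\usepackage{amsmath,amssymb,stmaryrd}

\newcommand{\imp}{\mathbin{\tilde{\Rightarrow}}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\Sc}{\mathsf{S}}
\newcommand{\Kc}{\mathsf{K}}
\newcommand{\cc}{\mathsf{c}}
\newcommand{\SN}{\mathit{SN}}
\newcommand{\App}{\mathit{App}}
\newcommand{\Step}{\mathit{Step}}
\newcommand{\Is}{\mathit{Is}}
\newcommand{\fst}{\mathit{fst}}
\newcommand{\snd}{\mathit{snd}}

\begin{document}
\title{A primitive recursive well-ordering for restricted reduction in System F}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We map the explicitly typed terms of System F, primitive recursively,
to a primitive recursive well-ordering, so that every {\em restricted}
reduction step is decreasing. Restricted steps include the weak steps
and the leftmost outermost steps, but not all $\beta$-steps. The result
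holds for every theory in deduction modulo that has a {\em uniform
model}, in particular for second-order arithmetic. It is not a
consequence of termination: it fails for the class of all strongly
normalizing $\lambda$-terms.
\end{abstract}

\section{Introduction}

A normalization theorem can be proved by building a model, or by
assigning to each proof an element of a well-ordering that decreases
when the proof is reduced. The second method isolates the infinitary
part of the argument. The assignment and the ordering are primitive
recursive, and only well-foundedness escapes finite verification.
Howard \cite{Howard} has given such an assignment for G\"odel's System
T. It is a function of the term when reduction under abstractions is
restricted. Without this restriction it depends on the history of the
term, as does its refinement by Wilken and Weiermann \cite{WW}. For
the simply typed $\lambda$-calculus, where the question goes back to
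G\"odel \cite{TLCA}, several decreasing measures are known
\cite{Gandy,deVrijer,BS}.

For second-order logic, {\em i.e.} for System F, normalization is
proved with Girard's reducibility candidates \cite{Girard}. L\'evy
\cite{Levy} asked in 1991 for a reasonably straightforward mapping
from typed terms, including polymorphic ones, to a well-founded
ordering. The length of the longest reduction is not an answer, as it
is obtained by running the term. The bounds of Blot \cite{Blot} are
also obtained by running a program, written with bar recursion. The
ordinal analysis of Arai \cite{Arai} reaches second-order arithmetic,
but it concerns infinitary derivations and not the reduction of terms.

We make the question precise by asking for what Howard's assignment
provides for System T: a primitive recursive function of the term
alone, with values in a primitive recursive well-ordering. Given two
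terms, one of which reduces to the other, such an assignment tells
which comes first, in a time that may be negligible compared with the
length of the reduction. We shall see that this cannot be done for
strongly normalizing terms in general.

In this paper, we prove that it can be done for System F and for
second-order arithmetic, with a restriction similar to Howard's. A
step is {\em restricted} if the contracted redex has no free proof
variable that is bound inside a subterm headed by a redex. Such steps
suffice to reach normal forms. To our knowledge, no assignment of this
kind was known for System F, even for weak head reduction. Our
ordering has type $\omega$. Thus it is not a notation system for the
proof-theoretic ordinal of second-order arithmetic. It yields a
numerical measure whose values are too large to be computed primitive
recursively, but can be {\em compared} primitive recursively.

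The starting point is Dowek's notion of super-consistency \cite{Dowek}:
the usual models can be built over any full, ordered and complete
truth values algebra, and not only over that of reducibility
candidates. We use this freedom to change the algebra. Every graph that
looks locally like a fragment of the reduction relation has an algebra
of candidates, even if it is not closed by application. The
normalization proof of a term then becomes a proof in {\em monadic}
second-order logic, whose hypotheses survive when graphs are glued
together. We say that $t$ is above $u$ when the existence of a path
from $t$ to $u$ is consistent up to a given quantifier depth. This
relation is primitive recursive. Gluing two approximate paths shows
that it is transitive, and gluing infinitely many shows that it is
well-founded.

Several tools are borrowed. The algebras we use are Miquel's
quasi-implicative structures \cite{Miquel}. The simulation of weak
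reduction by combinators goes back to Howard, see \cite{CH}. Models of
bounded depth are close to Hintikka's surface models \cite{Hintikka},
and we glue them with the composition method of Feferman and Vaught
\cite{FV} and Shelah \cite{Shelah}. The last step adapts the
construction of recursive well-founded linear extensions, due to
Kierstead and Rosenstein \cite{Rosenstein}.

We first define restricted reduction and uniform models, and translate
proofs to combinators. We then prove normalization in an arbitrary
reduction graph, introduce models of bounded depth and glue them. The
assignment is constructed last.

\section{Uniform models}

\subsection{Restricted reduction}

We use natural deduction modulo, as defined in \cite{DW}. A theory is
given by a many-sorted language and a confluent rewrite system, both
assumed to be primitive recursive. Axioms are treated as hypotheses.
Besides the proof variables $\alpha, \beta, \dots$, the proof-terms are
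the introductions
$$\lambda\alpha\,\pi \qquad \lambda x\,\pi \qquad
\langle\pi,\pi'\rangle \qquad i(\pi) \qquad j(\pi) \qquad
\langle t,\pi\rangle \qquad I$$
and the eliminations, whose {\em main argument} is $\pi$,
$$\pi\,\pi' \quad\ \pi\,t \quad\ \fst(\pi) \quad\ \snd(\pi) \quad\
\delta(\pi,\alpha\pi',\beta\pi'') \quad\
\delta_\exists(\pi,x\alpha\pi') \quad\ \delta_\bot(\pi).$$
The reduction rules are
$$\begin{array}{ll}
(\lambda\alpha\,\pi)\,\pi' \rhd (\pi'/\alpha)\pi &
(\lambda x\,\pi)\,t \rhd (t/x)\pi\\
\fst(\langle\pi,\pi'\rangle) \rhd \pi &
\snd(\langle\pi,\pi'\rangle) \rhd \pi'\\
\delta(i(\pi),\alpha\pi',\beta\pi'') \rhd (\pi/\alpha)\pi' &
\delta(j(\pi),\alpha\pi',\beta\pi'') \rhd (\pi/\beta)\pi''\\
\delta_\exists(\langle t,\pi\rangle,x\alpha\pi') \rhd
(t/x,\pi/\alpha)\pi'. \qquad &
\end{array}$$
In a {\em derivation} of $\Gamma \vdash \pi : A$, each side condition
$B \equiv C$ is accompanied by a sequence of rewrite steps, forward or
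backward, that justifies it. Thus derivations form a primitive
recursive set.

\begin{definition}[Restricted step]
A proof-term is {\em active} if it is an elimination whose main
argument is an introduction or is active. A reduction step is {\em
restricted} if no proof variable free in the contracted redex is bound
inside an active subterm.
\end{definition}

For instance, the step in $\lambda\beta\,((\lambda\alpha\,\alpha)\,\beta)$
is restricted, and the inner step in
$(\lambda\beta\,((\lambda\alpha\,\alpha)\,\beta))\,\gamma$ is not.
Weak steps, where no proof variable free in the redex is bound in the
term, are restricted. So are the leftmost outermost steps of a
well-typed term, as they contract the head redex of an outermost
active subterm.

\subsection{Definition}

\begin{definition}[Implicative lattice]
An {\em implicative lattice} is a complete lattice
$\langle\calB,\sqsubseteq\rangle$ with an operation $\imp$ that is
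anti-monotonous in its first argument and commutes with non empty
greatest lower bounds in its second.
\end{definition}

Such a lattice is a full truth values algebra in the sense of
\cite{Dowek}, if we declare all its elements positive, take the greatest
one for both $\tilde\top$ and $\tilde\bot$, and let
\begin{align*}
a \mathbin{\tilde\wedge} b &= \bigsqcap_d\,((a \imp b \imp d) \imp d) &
\tilde\forall A &= \tilde\top \imp \bigsqcap A\\
a \mathbin{\tilde\vee} b &= \bigsqcap_d\,((a \imp d) \imp (b \imp d) \imp d) &
\tilde\exists A &= \bigsqcap_d\,\Bigl(\bigl(\bigsqcap_{a \in A}(a \imp d)\bigr) \imp d\Bigr).
\end{align*}
Denotations are defined as usual. Connectives are interpreted by these
operations, and a quantifier by applying $\tilde\forall$ or
$\tilde\exists$ to the set of the denotations of its body.

Let $\calI$ be the first-order theory of implicative lattices. Its
language is $\sqsubseteq, \imp$, and the two conditions on greatest
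lower bounds are axiom schemes, stated for the sets definable with
parameters.

\begin{definition}[Uniform model]
A {\em uniform model} of a theory associates, primitive recursively,
\begin{itemize}
\item to each sort $s$ a number $d_s \geq 0$, the domain of $s$ being
$\calB^{d_s}$,
\item to each function or predicate symbol a formula of $\calI$,
together with a proof in $\calI$ that it defines a function on the
appropriate domains, with values in $\calB$ for a predicate symbol,
\item to each rewrite rule a proof in $\calI$ that its two sides have
the same denotation for all assignments.
\end{itemize}
\end{definition}

The last condition is meaningful because quantifiers range over finite
powers of $\calB$. The denotation of a formula is therefore definable in
$\calI$, as a function of the assignment. Compared with
super-consistency, we require models in fewer algebras, but we require
them to be definable.

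\subsection{Examples}

\begin{example}[System F]\label{F}
There is one sort $o$ and one predicate symbol $\varepsilon$. For each
formula $A$ without function symbols, with free variables among
$x_1,\dots,x_n$, there is a symbol $f_A$ and a rule
$\varepsilon(f_A(x_1,\dots,x_n)) \longrightarrow A$. We take $d_o = 1$,
and interpret $\varepsilon$ by the identity and $f_A$ by the denotation
of $A$.

An explicitly typed term of System F is translated primitive
recursively to a derivation of this theory, the application to a type
$A$ becoming the application to the term $f_A(x_1,\dots,x_n)$. Up to
the terms of sort $o$ occurring in proof-terms, this translation
commutes with reduction.
\end{example}

\begin{example}[Arithmetic]\label{arith}
Consider arithmetic as presented in \cite{Dowek}, with a sort $\iota$
of numbers and a sort $\kappa$ of classes. We take $d_\iota = 0$ and
$d_\kappa = 1$, so that the rules on numbers hold trivially. We
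interpret $\in$ by the identity, {\it Null} by
$\tilde\top = \tilde\bot$, and equality by
$\tilde\forall\{a \imp a \mid a \in \calB\}$. The rule
$$N(n) \longrightarrow \forall p\,(0 \in p \Rightarrow
\forall y\,(N(y) \Rightarrow y \in p \Rightarrow S(y) \in p)
\Rightarrow n \in p)$$
holds if $N$ is interpreted by the least fixed point of
$$b \mapsto \tilde\forall\{a \imp \tilde\forall\{b \imp a \imp a\}
\imp a \mid a \in \calB\}.$$
This function is definable and monotonous, so Tarski's argument can be
carried out in $\calI$. Each comprehension symbol is then interpreted
by the denotation of its formula. Nothing changes if these formulae may
contain $\in$ and free or bound class variables. Thus second-order
arithmetic has a uniform model too.
\end{example}

\section{Combinators}

\subsection{Translation}

{\em Combinators} are built by application from variables and three
constants $\Sc$, $\Kc$ and $\cc$. The relation $\rightarrow$ is the
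closure by contexts of the two {\em main} rules, on the left, and the
two {\em freezing} rules, on the right:
$$\begin{array}{l@{\qquad\qquad}l}
\Kc\,x\,y \rightarrow x & \Kc\,x \rightarrow \cc\,x\\
\Sc\,x\,y\,z \rightarrow x\,z\,(y\,z) &
\Sc\,x\,y \rightarrow \cc\,(x\,\cc\,(y\,\cc)).
\end{array}$$
The freezing rules serve to enter an abstraction that will never be
applied.

We write $M^\cc$ for $M$ with all its variables replaced by $\cc$. The
abstraction $[\alpha]M$ is $\Kc\,M$ if $\alpha$ does not occur in $M$,
is $\Sc\,\Kc\,\Kc$ if $M = \alpha$, and otherwise is
$\Sc\,([\alpha]M_1)\,([\alpha]M_2)$, where $M = M_1\,M_2$.

\begin{proposition}\label{bracket}
\begin{enumerate}
\item $([\alpha]M)\,N \rightarrow^+ (N/\alpha)M$.
\item $(N/\beta)[\alpha]M = [\alpha](N/\beta)M$, if $\alpha \neq \beta$
and $\alpha$ does not occur in $N$.
\item $([\alpha]M)^\cc \rightarrow^+ \cc\,M^\cc$.
\end{enumerate}
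\end{proposition}

\begin{proof}
The first two statements are proved by induction on $M$. For the third,
apply a freezing rule at the root. If $\alpha$ does not occur in $M$,
we are done. If $M = \alpha$, we get
$\cc\,(\Kc\,\cc\,(\Kc\,\cc)) \rightarrow \cc\,\cc$. Otherwise, apply the
first statement to $M_1$ and $M_2$. \qed
\end{proof}

\begin{definition}[Translations]
The combinator $\pi^*$ is defined as follows, where $\xi$ and $\zeta$
are fresh.
$$\begin{array}{l@{\qquad}l}
\alpha^* = \alpha & \\
I^* = \cc & \delta_\bot(\pi)^* = \cc\,\pi^*\\
(\lambda\alpha\,\pi)^* = [\alpha]\pi^* & (\pi\,\rho)^* = \pi^*\rho^*\\
(\lambda x\,\pi)^* = [\xi]\pi^* & (\pi\,t)^* = \pi^*\,\cc\\
\langle\pi,\rho\rangle^* = [\xi](\xi\,\pi^*\rho^*) &
\fst(\pi)^* = \pi^*\,([\xi][\zeta]\xi)\\
i(\pi)^* = [\xi][\zeta](\xi\,\pi^*) &
\snd(\pi)^* = \pi^*\,([\xi][\zeta]\zeta)\\
j(\pi)^* = [\xi][\zeta](\zeta\,\pi^*) &
\delta(\pi,\alpha\rho,\beta\sigma)^* =
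\pi^*\,([\alpha]\rho^*)\,([\beta]\sigma^*)\\
\langle t,\pi\rangle^* = [\xi](\xi\,\pi^*) &
\delta_\exists(\pi,x\alpha\rho)^* = \pi^*\,([\alpha]\rho^*)
\end{array}$$
The closed combinator $\pi^\circ$ is $(\pi^*)^\cc$ if $\pi$ is active.
Otherwise it is given by the same table, with $*$ replaced by $\circ$,
each abstraction $[\alpha]M$ by $\cc\,M$ and each variable by $\cc$.
\end{definition}

For instance,
$\langle\pi,\rho\rangle^\circ = \cc\,(\cc\,\pi^\circ\rho^\circ)$.
Neither translation depends on the terms $t$ occurring in the
proof-term.

\begin{proposition}\label{simulation}
We have $(\pi^*)^\cc \rightarrow^* \pi^\circ$. If $\pi$ reduces to
$\pi_1$ in a restricted step, then $\pi^\circ \rightarrow^+ \pi_1^\circ$.
\end{proposition}

\begin{proof}
The first statement is proved by induction on $\pi$, applying
Proposition \ref{bracket}.3 to the abstractions of the table, from the
outside in.

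By Proposition \ref{bracket}.2, the translation $*$ commutes with
substitution. Hence, by Proposition \ref{bracket}.1,
$\rho^* \rightarrow^+ \rho_1^*$ for each instance $\rho \rhd \rho_1$ of
one of the seven reduction rules. We prove the second statement by
induction on $\pi$.

Assume that $\pi$ is active. Let $\rho \rhd \rho_1$ be the contraction,
and let $\sigma$ be $\pi$ with this occurrence of $\rho$ replaced by a
fresh variable $\beta$. No proof variable free in $\rho$ is bound in
$\pi$, so $\pi^* = (\rho^*/\beta)\sigma^*$ and
$\pi_1^* = (\rho_1^*/\beta)\sigma^*$. As $\beta$ occurs in $\sigma^*$,
we get
$\pi^\circ = (\pi^*)^\cc \rightarrow^+ (\pi_1^*)^\cc \rightarrow^* \pi_1^\circ$.

Otherwise, $\pi$ is an introduction or a sequence of eliminations
applied to a variable, and so is $\pi_1$. The step is a restricted step
of an immediate subterm, and we apply the induction hypothesis. \qed
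\end{proof}

\subsection{Soundness}

\begin{definition}[Typing in a lattice]
Consider an implicative lattice and an element $a_\alpha$ for each
variable $\alpha$. The relation $M : b$ is defined by induction on $M$:
\begin{itemize}
\item $\alpha : b$ if $a_\alpha \sqsubseteq b$, and $\cc : b$ for all $b$,
\item $\Kc : b$ if $\bigsqcap_{a,a'}(a \imp a' \imp a) \sqsubseteq b$,
\item $\Sc : b$ if
$\bigsqcap_{a,a',d}((a \imp a' \imp d) \imp (a \imp a') \imp a \imp d)
\sqsubseteq b$,
\item $M\,N : b$ if, for some $a$, $M : a \imp b$ and $N : a$.
\end{itemize}
For each $M$, this is a formula of $\calI$.
\end{definition}

\begin{proposition}\label{typing}
In a theory that has a uniform model, one obtains primitive recursively
from a derivation of $\Gamma \vdash \pi : A$ a proof in $\calI$ of
$\exists b\,((\pi^*)^\cc : b)$.
\end{proposition}

\begin{proof}
We reason in $\calI$. The inductions on combinators and derivations are
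external: they describe how the proof is assembled. We use three
facts, proved by induction on $M$.

(a) If $M : b$ and $b \sqsubseteq b'$, then $M : b'$. This holds because
$\imp$ is monotonous in its second argument.

(b) If $M : b$ for all $b$ in a non empty definable set $E$, then
$M : \bigsqcap E$. This is clear unless $M = M_1\,M_2$. In that case let
$a$ be the greatest lower bound of the non empty set
$\{a' \mid M_2 : a'\}$. By induction hypothesis $M_2 : a$. By (a) and
anti-monotony, $M_1 : a \imp b$ for all $b$ in $E$. Hence
$M_1 : \bigsqcap_{b \in E}(a \imp b) = a \imp \bigsqcap E$.

(c) If $M : b$ when $a_\alpha = a$, then $[\alpha]M : a \imp b$. This is
the usual typing of the abstraction algorithm, with (a) in the case
$M = \alpha$.

We now show, by induction on the derivation, that
$\pi^* : \llbracket A \rrbracket_\phi$ for all $\phi$, when
$a_\alpha = \llbracket B \rrbracket_\phi$ for each $\alpha : B$ in
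$\Gamma$. Each rewrite step in a side condition preserves denotations,
by the proof supplied with the model and the substitution lemma for
denotations. The axiom rule is trivial, and the rules for $\top$ and
$\bot$ use the typing of $\cc$.

The introduction of $\Rightarrow$ is (c). For that of $\forall$, apply
(b) to the denotations of the body, then (c). For those of $\wedge$,
$\vee$ and $\exists$, use (a) and (c) to get the type indexed by $d$ in
the definition of the operation, then (b) over all $d$.

The eliminations of $\Rightarrow$ and $\forall$ are applications,
followed by (a) for the latter. For those of $\wedge$, $\vee$ and
$\exists$, use (a) to take for $d$ the denotation of the conclusion, and
type the arguments with (c). In the case of $\exists$, this gives
$[\alpha]\rho^* : a \imp d$ for each denotation $a$ of the body, and we
conclude with (b).

Finally, since $\cc$ has all types, replacing the variables by $\cc$
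preserves typing. \qed
\end{proof}

\section{Reduction graphs}

\subsection{Definition}

By {\em monadic logic} we mean classical two-sorted predicate logic,
with {\em points} and {\em sets}, equality of points, membership, and
the comprehension scheme
$\exists X\,\forall x\,(x \in X \Leftrightarrow \varphi)$ for all
$\varphi$ where $X$ is not free. The other symbols are predicates on
points: four unary ones $\Is_\Sc$, $\Is_\Kc$, $\Is_\cc$ and $P$, a binary
one $\leadsto$, and a ternary one $\App$. When $x \leadsto y$, we call
$y$ a {\em successor} of $x$.

Let $M$ be a combinator whose variables are point variables. The
formula ``$x$ {\em matches} $M$'' is $x = M$ if $M$ is a variable, and
$\Is_M(x)$ if $M$ is a constant. If $M = M_1\,M_2$, it says that
$\App(x,y,z)$ holds for some $y$ matching $M_1$ and $z$ matching $M_2$.

The formula $\Step(x,y)$ says that one of the following holds:
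\begin{itemize}
\item $\App(x,u,v)$, $\App(y,u',v)$ and $u \leadsto u'$, for some $u,u',v$,
\item $\App(x,u,v)$, $\App(y,u,v')$ and $v \leadsto v'$, for some $u,v,v'$,
\item $x$ matches $l$ and $y$ matches $r$, for one of the four rules
$l \rightarrow r$ and some values of its variables.
\end{itemize}
These formulae are {\em positive}: they are built from atoms on points
with $\wedge$, $\vee$ and existential quantifiers on points.

\begin{definition}[Reduction graph]
A {\em reduction graph} is a model of the conjunction $G$ of the
following sentences.
\begin{itemize}
\item[$G_1$] No point $x$ satisfies two of $\Is_\Sc(x)$, $\Is_\Kc(x)$,
$\Is_\cc(x)$ and $\exists y\,\exists z\,\App(x,y,z)$, and for each $x$ at
most one pair $y,z$ satisfies $\App(x,y,z)$. We write this as a
universal sentence.
\item[$G_2$] $\forall x\,\forall y\,(x \leadsto y \Rightarrow \Step(x,y))$.
\end{itemize}
\end{definition}

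Any set of closed combinators that is closed by subterms is a reduction
graph, with $\rightarrow$ for $\leadsto$. We do not require the
application of two points to exist, nor a redex to have a successor.
Closure by application would be lost when graphs are glued.

\subsection{The candidates of a graph}

In this section we reason in monadic logic, from $G$. Let $\SN$ be the
least set that contains a point whenever it contains all its
successors. This set and the relation $\leadsto^*$ are definable by
quantifying over sets. The set $\SN$ is closed by successors, and
comprehension gives induction on $\SN$ for all formulae.

A point is {\em neutral} if it matches none of $\Kc$, $\Kc\,x$, $\Sc$,
$\Sc\,x$ and $\Sc\,x\,y$, whatever $x$ and $y$ are.

\begin{definition}[Candidate]
A {\em candidate} is a subset of $\SN$ that is closed by successors and
contains every neutral point all of whose successors it contains. If
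$C$ and $D$ are candidates, $C \imp D$ is the set of the points $f$ of
$\SN$ such that $f \leadsto^* f'$, $v \in C$ and $\App(n,f',v)$ imply
$n \in D$.
\end{definition}

It follows from the definition that
\begin{itemize}
\item[$(\dagger)$] $f \in C \imp D$ if and only if all the successors
of $f$ are in $C \imp D$, and $n \in D$ whenever $\App(n,f,v)$ and
$v \in C$.
\end{itemize}

\begin{proposition}\label{lattice}
The candidates, ordered by inclusion and identified when they have the
same elements, satisfy the axioms of $\calI$.
\end{proposition}

\begin{proof}
The intersection of $\SN$ and of a definable family of candidates is a
candidate, and it is their greatest lower bound. The two conditions on
$\imp$ are immediate. It remains to check that $C \imp D$ is a
candidate. It is included in $\SN$ and closed by successors.

Let $f$ be neutral, with all its successors in $C \imp D$. By
$(\dagger)$, it suffices to prove, by induction on $v \in \SN$, that
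$v \in C$ and $\App(n,f,v)$ imply $n \in D$. As $f$ is neutral, $G_1$
shows that $n$ is neutral and matches the left-hand side of no rule.
Thus a successor $n'$ of $n$ satisfies either $\App(n',f',v)$ with
$f \leadsto f'$, or $\App(n',f,v')$ with $v \leadsto v'$. It is in $D$,
in the first case because $f' \in C \imp D$, and in the second by
induction hypothesis. Hence $n \in D$. \qed
\end{proof}

\begin{proposition}\label{adequacy}
Let $M$ be a closed combinator. If $M : C$ in the lattice of
candidates, then every point that matches $M$ is in $C$.
\end{proposition}

\begin{proof}
By external induction on $M$. The case of an application follows from
$(\dagger)$. A point that matches $\cc$ is neutral and has no successor,
so it is in all candidates. In particular, it is in
$\SN \imp D$ and $\SN \imp \SN \imp D$ for all $D$. Thus the points that
match $\cc\,x$ or $\cc\,x\,y$, with $x,y \in \SN$, are in all candidates
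too.

Now let $M$ be $\Kc$ or $\Sc$, and let $A$, $A'$, $D$ be candidates. For
$\Kc$, let $m = 2$, $A_1 = D$ and $A_2 = A$. For $\Sc$, let $m = 3$,
$A_1 = A \imp A' \imp D$, $A_2 = A \imp A'$ and $A_3 = A$. The two rules
for $M$ are
$$M\,x_1 \dots x_m \rightarrow r \qquad\qquad
M\,x_1 \dots x_{m-1} \rightarrow \cc\,r'$$
where $r' = (\cc/x_m)r$. When the $x_i$ occurring in $r$, respectively
$r'$, are in the $A_i$, every point matching $r$, respectively $r'$, is
in $D$ by $(\dagger)$.

Let $D_j = A_{j+1} \imp \dots \imp A_m \imp D$. We prove, successively
for $j = m, \dots, 0$, that a point $n$ matching $M\,x_1 \dots x_j$, with
$x_i \in A_i$, is in $D_j$. We use nested inductions on
$x_1, \dots, x_j \in \SN$. By $G$, applied along the left branch of $n$,
a successor of $n$ matches one of the following:
\begin{itemize}
\item $M\,x_1 \dots x_i' \dots x_j$ with $x_i \leadsto x_i'$, and then it
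is in $D_j$ by induction hypothesis,
\item $r$, with $j = m$, and then it is in $D = D_m$,
\item $\cc\,r'$, with $j = m-1$, or $\cc\,r'\,x_m$, with $j = m$, and then
it is in all candidates.
\end{itemize}
If $j = m$, then $n$ is neutral, hence in $D_m$. If $j < m$, we conclude
with $(\dagger)$ and the case $j+1$. The case $j = 0$, for all $A$, $A'$
and $D$, is the required statement. \qed
\end{proof}

For a closed combinator $t$, let $\Theta_t(n)$ be the formula
$$\bigl(G \;\wedge\;
\forall x\,(P(x) \Rightarrow \exists y\,(x \leadsto y \wedge P(y)))
\;\wedge\; n \mbox{ matches } t\bigr) \Rightarrow \neg P(n).$$

\begin{proposition}\label{monadic}
In a theory that has a uniform model, one obtains primitive recursively
from a derivation of $\Gamma \vdash \pi : A$ a proof of $\Theta_t(n)$ in
monadic logic, for $t = (\pi^*)^\cc$.
\end{proposition}

\begin{proof}
Translate the proof given by Proposition \ref{typing} along the
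interpretation of Proposition \ref{lattice}. With Proposition
\ref{adequacy}, this proves from $G$ that every point matching $t$ is
in $\SN$. By the hypothesis on $P$, the complement of $P$ contains a
point whenever it contains all its successors. Hence it contains $\SN$.
\qed
\end{proof}

\section{Sketches}

\subsection{Definition}

The {\em rank} of a formula is its quantifier depth, both sorts being
counted. A sketch is a substitute for a model, that can be inspected
only up to a given rank.

\begin{definition}[Sketch]
Consider a tree, whose nodes are called {\em positions}, and all of
whose branches have exactly $k$ edges. The {\em height} $h(p)$ of a
position is $k$ minus its distance from the root. Assume that each
position $p$ carries a two-sorted structure $\calM_p$, with both sorts
non empty, which is a substructure of those carried by its children.

For a sentence $\varphi$ with parameters in $\calM_p$ and of rank at
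most $h(p)$, define $p \models \varphi$ as follows. Atoms are evaluated
in $\calM_p$, connectives are classical, $\forall$ is
$\neg\exists\neg$, and $p \models \exists v\,\varphi(v)$ if
$q \models \varphi(b)$ for some child $q$ of $p$ and some $b$ in
$\calM_q$.

This tree is a {\em $k$-sketch} if the following conditions hold.
\begin{itemize}
\item {\em Persistence.} If $q$ is a child of $p$ and $\varphi$ has
parameters in $\calM_p$ and rank at most $h(q)$, then $p \models \varphi$
if and only if $q \models \varphi$.
\item {\em Comprehension.} Each position $p$ satisfies the instances of
the comprehension scheme that have parameters in $\calM_p$ and rank at
most $h(p)$.
\end{itemize}
\end{definition}

Given finitely many free variables and parameters, there are finitely
many formulae of rank at most $r$, up to renaming of bound variables and
propositional equivalence of subformulae. A list of representatives is
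obtained primitive recursively, and equivalent formulae are satisfied
at the same positions. In particular, the set of the formulae of rank at
most $r$ satisfied by a tuple at a position is described by a single
formula of rank at most $r$.

\subsection{Soundness}

We present monadic logic as a Hilbert system. The rules are {\em modus
ponens} and generalization. The axioms are the tautologies, the axioms
of equality for atoms, comprehension,
$\forall v\,\varphi \Rightarrow (w/v)\varphi$, and
$\forall v\,(\varphi \Rightarrow \psi) \Rightarrow \varphi \Rightarrow
\forall v\,\psi$ for $v$ not free in $\varphi$. The {\em size} of a proof
is its number of lines plus the greatest rank of a line.

\begin{proposition}[Soundness]\label{sound}
A formula that has a proof of size at most $k$ holds at the root of
every $k$-sketch, for all values of its free variables in the structure
of the root.
\end{proposition}

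\begin{proof}
Let $R$ be the greatest rank of a line. We show by induction on $j$ that
line $j$ holds at every position $p$ of height at least $R+j$, for all
values in $\calM_p$. Tautologies, equality axioms and comprehension hold
by definition. If $p \models \forall v\,\varphi(v)$ and $a \in \calM_p$,
then $\varphi(a)$ holds at a child of $p$, hence at $p$ by persistence.
For the last axiom, persistence carries $\varphi$ from $p$ to all its
children. For {\em modus ponens}, give arbitrary values to the variables
that are not free in the conclusion. For generalization, apply the
induction hypothesis to the children of $p$. \qed
\end{proof}

\subsection{Amalgamation}

\begin{definition}[Sketch over a set of combinators]\label{over}
Let $T$ be a set of closed combinators, closed by subterms. A sketch is
{\em over $T$} if
\begin{enumerate}
\item the elements of $T$ are points of the root, where $\Is_a(a)$ holds
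for the constants $a$ of $T$ and $\App(t\,u,t,u)$ for the applications
$t\,u$ of $T$, and some set of the root has no element in $T$,
\item each structure $\calM_p$ satisfies $G_1$,
\item $p \models \Step(x,y)$ whenever $x \leadsto y$ in $\calM_p$ and
$h(p)$ is at least the rank of $\Step$.
\end{enumerate}
\end{definition}

The root of such a $k$-sketch satisfies $G$ if $k$ is at least the rank
of $G$.

Consider a non empty, finite or countable family of $k$-sketches, the
$i$-th being over a finite set $T_i$. Its points outside $T_i$ are
called {\em private}. We rename them so that they are points of no other
sketch of the family. The points common to two different sketches $i$
and $j$ are then those of $T_i \cap T_j$.

\begin{definition}[Amalgam]
A position of the {\em amalgam} is a family $p = (p_i)$ of positions of
the same height, and its children are the families of children. The
points of $\calM_p$ are those of all the $\calM_{p_i}$, and each
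predicate on points is the union of its interpretations. A set of
$\calM_p$ is a family $X = (X_i)$ of sets of the $\calM_{p_i}$ that is
{\em compatible}: $X_i$ and $X_j$ have the same elements in
$T_i \cap T_j$. A point of $\calM_{p_i}$ belongs to $X$ if it belongs to
$X_i$.
\end{definition}

If $q$ is a child of $p$, a point of $\calM_p$ that lies in
$\calM_{q_i}$ already lies in $\calM_{p_i}$, since it is either in $T_i$
or private. Hence $\calM_p$ is a substructure of $\calM_q$.

Let $\bar a$ be a tuple of $\calM_p$. Its {\em $i$-th trace} is obtained
by keeping only the points that lie in $\calM_{p_i}$ and replacing each
set by its $i$-th component. For $r \leq h(p)$, the {\em type}
$\tau_i^r(p,\bar a)$ records which places of the tuple are kept, and
which formulae of rank at most $r$, with parameters in $T_i$, this trace
satisfies at $p_i$.

\begin{proposition}[Composition]\label{composition}
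If $\tau_i^r(p,\bar a) = \tau_i^r(p',\bar a')$ for all $i$, then
$p \models \varphi(\bar a)$ if and only if $p' \models \varphi(\bar a')$,
for every formula $\varphi$ of rank at most $r$ without parameters.
\end{proposition}

\begin{proof}
By induction on $\varphi$, for all $r$. An atom holds in $\calM_p$ if and
only if, for some $i$, all its points lie in $\calM_{p_i}$ and it holds
of the $i$-th trace. This is determined by the types. The case of
connectives is immediate.

Assume that $q \models \psi(\bar a,b)$, where $q$ is a child of $p$ and
$\psi$ has rank at most $r-1$. By symmetry and the induction hypothesis,
it suffices to find a child $q'$ of $p'$ and an element $b'$ such that
$\tau_i^{r-1}(q,\bar a b) = \tau_i^{r-1}(q',\bar a' b')$ for all $i$.

If $b$ is not kept in the $i$-th trace, take any child $q'_i$ of $p'_i$,
and use persistence in the $i$-th sketch. If $b$ is kept, let $\chi_i$ be
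the formula that describes $\tau_i^{r-1}(q,\bar a b)$. The trace of
$\bar a$ satisfies $\exists v\,\chi_i$ at $p_i$, so that of $\bar a'$ does
at $p'_i$. Choose a child $q'_i$ and a witness $b'_i$.

It remains to assemble the witnesses. If $b$ is a set, $b'_i$ and $b_i$
have the same elements in $T_i$, so $b' = (b'_i)$ is compatible. If $b$
is a point of some $T_i$, then $\chi_i$ implies $v = b$ for each such
$i$, and we take $b' = b$. If $b$ is private to the $i$-th sketch, then
$\chi_i$ implies that $v$ is none of the points of $T_i$. So $b'_i$ is
private too, and we take $b' = b'_i$. \qed
\end{proof}

\begin{proposition}\label{amalgam}
The amalgam is a $k$-sketch over $\bigcup_i T_i$. Moreover, a positive
sentence that holds at $p_i$ holds at $p$.
\end{proposition}

\begin{proof}
The last statement is proved by induction on the sentence, as each
child of $p_i$ is a component of a child of $p$. It gives condition 3 of
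Definition \ref{over}. For condition 1, the family of the sets that have
no element in the $T_i$ is compatible. Condition 2 holds because a
private point has its label or decomposition in a single sketch, while a
point of $T_i$ has only its true one in every sketch that contains it.

If $q$ is a child of $p$ and $\bar a$ is in $\calM_p$, then
$\tau_i^{h(q)}(p,\bar a) = \tau_i^{h(q)}(q,\bar a)$ by persistence in
each sketch. So persistence follows from Proposition \ref{composition}.

For comprehension, consider $\varphi(\bar a,x)$ of rank $r$, with
$\bar a$ in $\calM_p$ and $r+2 \leq h(p)$. Fix $i$. Consider the types
$\tau_i^r(s,\bar a b)$, where $s$ is a grandchild of $p$, $b$ is a point
of $\calM_{s_i}$ and $s \models \varphi(\bar a,b)$. There are finitely
many of them. Let $\psi_i(x)$ be the disjunction of their descriptions,
with the $i$-th trace of $\bar a$ as parameters. We claim that, for
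every grandchild $s$ and every point $b$ of $\calM_{s_i}$,
\begin{equation}\label{local}
s \models \varphi(\bar a,b) \quad\mbox{if and only if}\quad
s_i \models \psi_i(b).
\end{equation}
The direct implication holds by definition. Conversely, assume that
$\tau_i^r(s,\bar a b) = \tau_i^r(s',\bar a b')$ and
$s' \models \varphi(\bar a,b')$. Either $b = b' \in T_i$, or both are
private. In both cases, for $j \neq i$, the $j$-th traces of $\bar a b$
and $\bar a b'$ are the same tuple of $\calM_{p_j}$. By persistence, it
has the same type at $s_j$ and at $s'_j$. Proposition \ref{composition}
gives $s \models \varphi(\bar a,b)$.

As $\psi_i$ has rank at most $r$, comprehension in the $i$-th sketch
gives a child $q_i$ of $p_i$ and a set $X_i$ such that
$q_i \models \forall x\,(x \in X_i \Leftrightarrow \psi_i(x))$. Let
$q = (q_i)$. By (\ref{local}), for every child $s$ of $q$, a point $b$ of
$\calM_{s_i}$ is in $X_i$ if and only if $s \models \varphi(\bar a,b)$.
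This condition does not mention $i$. Thus $X = (X_i)$ is compatible, and
$q \models \forall x\,(x \in X \Leftrightarrow \varphi(\bar a,x))$. \qed
\end{proof}

\noindent {\em Remark.} No depth is lost in this construction, whatever
the number of sketches and the size of the sets $T_i$.

\subsection{Links}

\begin{definition}[Link]
Let $t$ and $u$ be closed combinators. A {\em $k$-link} from $t$ to $u$
is a $k$-sketch over the set of the subterms of $t$ and $u$, such that
$P(t)$ holds at the root and
$$p \models \exists y\,(x \leadsto y \wedge (P(y) \vee y = u))$$
whenever $h(p) \geq 1$ and $P(x)$ holds in $\calM_p$.

We write $t >_k u$ if there is a $k$-link from $t$ to $u$ and if, in case
$t$ has no reduction sequence of length $k$, we have
$t \rightarrow^+ u$.
\end{definition}

A link need not describe an actual reduction. The second condition in
the definition of $>_k$ is only used to obtain the order type $\omega$.

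\begin{proposition}\label{decidable}
The relation $t >_k u$ is primitive recursive in $k$, $t$ and $u$.
\end{proposition}

\begin{proof}
The second condition is checked by enumerating the reduction sequences
of length at most $k$. For the first, we show that a link can be pruned.
Each position of the pruned tree is a copy of a position $p$, carrying a
finite substructure $E$ of $\calM_p$.

At the root we keep the subterms of $t$ and $u$, and one set that
contains none of them. Suppose that a copy of $p$ carrying $E$ has been
built and that $h(p) > 0$. For each representative $\varphi(v)$ of rank
less than $h(p)$, with parameters in $E$, such that
$p \models \exists v\,\varphi(v)$, choose a child $q$ and a witness $b$.
Add as a child a new copy of $q$, carrying $E \cup \{b\}$. The formula
$v = v$ ensures that there is at least one child.

By induction on the sentence, a position and its copy satisfy the same
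sentences of rank at most $h(p)$ with parameters in $E$. Indeed, a
witness has been kept when there was one, and a witness in the pruned
tree is one in the original tree. Hence the pruned tree is a $k$-link.

Its size is bounded by a primitive recursive function of $k$, $t$ and
$u$. Whether a finite tree is a $k$-link is a primitive recursive
property, as persistence and comprehension need only be checked on
representatives. Thus a bounded search suffices. \qed
\end{proof}

\begin{proposition}\label{order}
\begin{enumerate}
\item If $t \rightarrow^+ u$, then $t >_k u$.
\item If $t >_{k+1} u$, then $t >_k u$.
\item The relation $>_k$ is transitive.
\item If $\Theta_t(n)$ has a proof of size at most $k$, then there is no
infinite sequence $t = t_0 >_k t_1 >_k t_2 >_k \dots$
\end{enumerate}
\end{proposition}

\begin{proof}
1. Take the reduction graph formed by the subterms of the terms of the
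reduction sequence, with all its subsets. Let $P$ hold of the terms from
which a step of the sequence is made. A single branch, carrying this
structure at each position, is a $k$-link.

2. Remove the last level of the link. This does not affect the sentences
whose rank is at most the new height. Moreover, if $t$ has no reduction
sequence of length $k$, it has none of length $k+1$.

3. Let $t >_k u >_k w$ and amalgamate the two links. By Proposition
\ref{amalgam}, we get a $k$-sketch over the subterms of $t$, $u$ and $w$,
hence over those of $t$ and $w$. The formula in the definition of a link
is positive, so it passes to the amalgam, with $u$ or with $w$ according
to the link in which $P(x)$ holds. As $P(u)$ holds in the amalgam, this
is a link from $t$ to $w$. If $t$ has no reduction sequence of length
$k$, then $t \rightarrow^+ u$, so $u$ has none either, and
$u \rightarrow^+ w$.

4. Amalgamate the links from $t_i$ to $t_{i+1}$, for all $i$. As before,
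and since all the $t_i$ satisfy $P$, the root satisfies
$\forall x\,(P(x) \Rightarrow \exists y\,(x \leadsto y \wedge P(y)))$. It
also satisfies $G$, ``$t$ matches $t$'' and $P(t)$. The ranks of these
sentences are at most $k$, as they occur in $\Theta_t(t)$. Thus the root
does not satisfy $\Theta_t(t)$, which contradicts Proposition
\ref{sound}. \qed
\end{proof}

\section{The assignment}

\subsection{Construction}

The depth $k$ needed in Proposition \ref{order}.4 depends on the term.
It remains to merge the relations $>_k$ into a single ordering.

\begin{theorem}[Ordinal assignment]\label{main}
Consider a theory that has a uniform model. There are a primitive
recursive set $O$ of natural numbers, a primitive recursive linear
ordering $\prec$ of $O$, of type $\omega$, and a primitive recursive
function $o$ from derivations to $O$, such that
\begin{itemize}
\item $o(D)$ depends only on the proof-term of $D$, and not on the
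first-order terms occurring in this proof-term,
\item $o(D') \prec o(D)$ whenever the proof-term of $D$ reduces in a
restricted step to that of $D'$, up to these first-order terms.
\end{itemize}
\end{theorem}

\begin{proof}
We identify derivations with their codes. For a derivation $n$ with
proof-term $\pi$, let $t_n = \pi^\circ$. Let $o(n)$ be the least
derivation $m$ such that $t_m = t_n$, and let $O$ be the set of the
derivations $n$ such that $o(n) = n$. This set is infinite, as the proofs
$\lambda\alpha_1 \dots \lambda\alpha_j\,I$ have different translations.

Let $\kappa(n)$ be the maximum of $n$ and of the sizes of the proofs that
Proposition \ref{monadic} associates to the derivations $m \leq n$. This
function is primitive recursive and non decreasing. By Propositions
\ref{simulation} and \ref{order},
\begin{itemize}
\item[$(\ddagger)$] if $k \geq \kappa(n)$, no infinite $>_k$-descending
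sequence starts from $t_n$.
\end{itemize}
In particular, we do not have $t_n >_k t_n$, and $t_n$ is strongly
normalizing for $\rightarrow$.

We order $O$ by inserting its elements one at a time, in increasing
numerical order. To insert $n$, consider the elements $m$ already placed
such that $t_m >_{\kappa(n)} t_n$. If there is none, put $n$ on top.
Otherwise, call the least of them for $\prec$ the {\em parent} of $n$,
and put $n$ immediately below it. By Proposition \ref{decidable}, the
resulting linear ordering is primitive recursive.

We show by induction that, once $n$ has been inserted,
$$t_i >_{\kappa(n)} t_j \mbox{ implies } j \prec i,
\mbox{ for all } i,j \leq n \mbox{ in } O.$$
The case $i = j$ is excluded by $(\ddagger)$. If $i,j < n$, use
Proposition \ref{order}.2 and the induction hypothesis. If $j = n$, this
holds by construction. If $i = n$ and $n$ has no parent, it is on top. If
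$i = n$ has a parent $m$, then $t_m >_{\kappa(n)} t_j$ by transitivity,
hence $j \prec m$, and $j \prec n$ since $n$ is immediately below $m$.

With Propositions \ref{simulation} and \ref{order}.1, this shows that $o$
decreases along restricted steps.

It remains to prove that each element has finitely many predecessors.
Consider the forest defined by the parent function. A branch
$n_0 < n_1 < \dots$ gives
$t_{n_0} >_{\kappa(n_0)} t_{n_1} >_{\kappa(n_0)} \dots$ by Proposition
\ref{order}.2, so it is finite by $(\ddagger)$. An element $m$ has
finitely many children. Indeed, by K\"onig's lemma, $t_m$ has finitely
many reducts and no reduction sequence of some length $\ell$. If
$n \geq \ell$ is a child of $m$, then $t_m >_\ell t_n$, so $t_n$ is a
reduct of $t_m$, and different elements of $O$ have different
combinators. By K\"onig's lemma again, each element has finitely many
descendants.

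Finally, fix $n$. If $m \prec n$ and $m$ is inserted after $n$, then $m$
has a parent, which is $n$ or is below $n$. By induction on $m$, every
predecessor of $n$ is an element at most $n$ numerically, or a descendant
of such an element. There are finitely many of these. \qed
\end{proof}

By Examples \ref{F} and \ref{arith}, the theorem applies to the
explicitly typed terms of System F and to the derivations of
second-order arithmetic. The number of predecessors of $o(D)$ bounds
the length of the restricted reductions from $D$. For System F it is
therefore not a primitive recursive function, although two of its values
can be compared primitive recursively.

\subsection{Strong normalization is not sufficient}

\begin{proposition}\label{limit}
There is no primitive recursive strict ordering $\prec$ of the pure
$\lambda$-terms such that $u \prec t$ whenever $t$ is strongly
normalizing and reduces to $u$ in a weak head step.
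\end{proposition}

\begin{proof}
Diagonalization gives a function $f$ from $\mathbb{N}$ to $\{0,1\}$ that
is provably total in arithmetic but not primitive recursive. Every
function provably total in second-order arithmetic is representable in
System F \cite{GLT}. Thus we obtain, primitive recursively in $n$, two
closed terms $M$ and $N$ of type
$\forall X\,(X \Rightarrow X \Rightarrow X)$, whose values are
respectively true and false if $f(n) = 1$, and false and true if
$f(n) = 0$. Erase their types and let
$$Z = \lambda w\,\lambda p\,\lambda q\,z \qquad\qquad
W = \lambda w\,\lambda p\,\lambda q\,(p\,w\,Z\,w\,q\,p)$$
$$a_n = W\,W\,M\,N \qquad\qquad b_n = W\,W\,N\,M.$$
If $f(n) = 1$, the weak head reduction of $a_n$ goes through
$$M\,W\,Z\,W\,N\,M, \qquad b_n, \qquad N\,W\,Z\,W\,M\,N, \qquad
Z\,W\,M\,N, \qquad z.$$
The argument of each contracted redex is strongly normalizing. Indeed,
it is $W$, $M$, $N$, or an argument met in the reduction of $M\,x\,y$ or
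$N\,x\,y$, with $W$ and $Z$ substituted for $x$ and $y$. Before this
substitution, such an argument is typable with $x$ and $y$ of atomic
type. These variables are never applied in its reducts, so substituting
normal terms for them creates no redex.

A term is strongly normalizing when its weak head reduct and the
argument of its head redex are. Hence all the terms of this sequence are
strongly normalizing, and $b_n \prec a_n$. Symmetrically, if $f(n) = 0$,
then $a_n \prec b_n$. So $f$ would be primitive recursive. \qed
\end{proof}

\section{Conclusion}

When a theory has a uniform model, restricted proof reduction decreases
a primitive recursive assignment into a primitive recursive
well-ordering. For these reductions, this answers a precise form of
L\'evy's question on the polymorphic $\lambda$-calculus. Proposition
\ref{limit} shows that the conclusion is stronger than termination. It
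has been obtained by using the same model in the algebras of candidates
of many graphs, including approximate ones, where a normalization proof
needs only one algebra.

We do not claim that the assignment is simple in the sense that L\'evy
may have had in mind. The search in Proposition \ref{decidable} is not
elementary, and the proof of well-foundedness still uses candidates.
Some argument of this strength is unavoidable, since well-foundedness
yields the normalization of System F.

Two questions are left open. The first is whether Theorem \ref{main}
holds for all $\beta$-steps. A reduction under an abstraction that is
later applied would have to be replayed for each argument, and the
pieces to be glued would no longer meet along a small set of points. The
second is whether it holds for simple type theory. Its model in
\cite{Dowek} interprets the sort $o \rightarrow o$ by $\calB^\calB$, and a
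function on the sets of an amalgam does not split into components as a
set does.

\end{document}
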